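# Pyramidal Neural Networks Realize Exactly the Piecewise Linear Deformations of Linear Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen, Mukkamala and Hein proved that leaky ReLU networks with non-increasing widths and full-rank weights have connected decision regions. We determine how far this conclusion can be strengthened. In every input dimension $d$ and for every fixed slope, a family of sets is the family of decision regions of such a network if and only if a piecewise linear homeomorphism of $\mathbb R^d$ carries it to the regions of a linear classifier. The regions are realized exactly and on the whole space, although such networks cannot in general compute the homeomorphism itself. In particular, the bounded decision regions are precisely the interiors of piecewise linear balls. We also characterize the two-class networks of width at most $d$ with no assumption on shape or rank, and give a sharp bound on the number of line segments needed to join two points of a region.

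## 1. Introduction

Choosing an architecture restricts the classifiers that training can return. Without a limit on width, the restriction is well understood: ReLU networks compute exactly the continuous piecewise linear (PL) functions (Arora et al., 2018). For narrow networks much less is known. Width at most the input dimension $d$ rules out universal approximation at any depth (Hanin & Sellke, 2017), but this does not say which classifiers remain.

Several necessary conditions have been found. Nguyen et al. (2018) show that pyramidal networks with full-rank weights have connected decision regions, for a class of activations that includes leaky ReLU. They also give counterexamples when the pyramidal shape or the rank condition is dropped. Beise et al. (2021) prove that all components of the regions are unbounded if no layer, including the output layer, is wider than $d$; see also Johnson (2019) and Grigsby & Lindsey (2020). Ren & Lim (2026) derive obstructions from linking numbers. Much of this work rests on the fact that invertible layers are homeomorphisms, a viewpoint found already in Olah (2014).

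The closest positive results concern approximation. Leaky ReLU networks of width $d$ approximate flow maps and diffeomorphisms on compact sets (Duan et al., 2022; Hwang, 2023), as do coupling networks (Teshima et al., 2020). An approximation gives no control outside the compact set, and does not decide whether a prescribed boundary or junction of classes can occur. Rochau et al. (2024) represent strictly monotone PL functions of one variable exactly, using adjustable slopes. In topology, moving polyhedra by elementary PL motions was studied by Bing & Starbird (1978) and Starbird (1977) in dimensions two and three, and by Hudson & Zeeman (1964) for locally unknotted submanifolds.

In this paper we give a necessary and sufficient condition in every dimension. The classifiers of pyramidal leaky ReLU networks are exactly the linear classifiers composed with PL homeomorphisms (Theorem 3.11). Necessity follows from the homeomorphism viewpoint. Our contribution is the converse, which shows that for leaky ReLU networks of unrestricted depth there is no further obstruction. It rests on a geometric result: the action of any PL homeomorphism on any finite family of polyhedral sets is reproduced by an invertible network of width $d$ (Theorem 3.10). We then determine what is gained by violating the hypotheses of Nguyen et al., and how complicated their connecting paths can be.

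The proof borrows two devices from the study of homeomorphism groups (Anderson, 1958; Epstein, 1970): factoring a map into pieces of small support, and displacing a support by conjugation. The smooth version of that theory also underlies Teshima et al. (2020). Here we combine the devices with an induction on dimension.

## 2. Feedforward Neural Networks

Fix $\alpha\in(0,1)$, let $\sigma(t)=\max\{t,\alpha t\}$, and write $\hat\sigma$ for its componentwise action. A network with widths $n_0=d,n_1,\dots,n_L=m$ is given by affine maps $h_k:\mathbb R^{n_{k-1}}\to\mathbb R^{n_k}$ through
$$f_0=\mathrm{id},\qquad f_k=\hat\sigma\circ h_k\circ f_{k-1}\quad(1\le k<L),\qquad f_L=h_L\circ f_{L-1}.$$
Its decision regions are
$$C_j=\{z\in\mathbb R^d\mid (f_L)_j(z)>(f_L)_i(z)\text{ for all }i\ne j\},\qquad 1\le j\le m.$$
We call the network *pyramidal* if $d\ge n_1\ge\dots\ge n_{L-1}$ and $h_1,\dots,h_{L-1}$ have full rank. These are the hypotheses of the connectivity theorem of Nguyen et al. (2018). The number of classes is unrestricted.

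A *linear classifier* is an affine map $A:\mathbb R^d\to\mathbb R^m$. Its decision regions $V_j(A)$ are open convex polyhedra, possibly empty. We will use the identities
$$\sigma^{-1}(t)=-\sigma(-t)/\alpha,\qquad \sigma(-\sigma(t))=-\alpha t.\tag{1}$$

## 3. Characterization of Decision Regions

We first collect the maps that narrow networks compute exactly, and then show that they suffice to move polyhedral sets in every way a PL homeomorphism can.

### 3.1 Preliminary technical results

Points are written $z=(x,y)\in\mathbb R^{d-1}\times\mathbb R$, and $e_d$ is the vertical direction. The norm is always the $\ell_1$ norm, and $\pi_n$ is the projection onto the first $n$ coordinates. We put $t_+=\max\{t,0\}$ and $\operatorname{clip}(t,c)=\max\{-c,\min\{t,c\}\}$ for $c\ge0$. Products of maps are compositions.

**Definition 3.1 (PL maps and polyhedral sets).** A map on $\mathbb R^d$ is *PL* if it is affine on each closed cell of a finite hyperplane arrangement. It is *homogeneous* if $\varphi(tz)=t\varphi(z)$ for $t\ge0$. A set is *polyhedral* if it is a finite Boolean combination of half-spaces. The group of PL homeomorphisms of $\mathbb R^d$ is $\mathrm{PL}_d$.

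We use the following standard facts. PL maps are Lipschitz and are closed under composition, linear combination, maximum and minimum. They preserve polyhedral sets under images and pre-images. An injective PL map $\mathbb R^d\to\mathbb R^d$ belongs to $\mathrm{PL}_d$, since its image is closed and, by invariance of domain, open.

**Definition 3.2 (Square networks).** $G_d$ is the set of finite compositions of $\hat\sigma$ and affine bijections of $\mathbb R^d$.

By (1), $G_d$ is a subgroup of $\mathrm{PL}_d$. An element of $\mathrm{PL}_d$ is *vertical* if it has the form $(x,y)\mapsto(x,u(x,y))$ with $u$ increasing in $y$. The next three propositions are proved in the appendix.

**Proposition 3.3.** *Let $\gamma=\alpha^{-2}$. The group $G_d$ contains the bend $B(x,y)=(x,\max\{y,\gamma y\})$ and, for every PL function $h$, the shear $S_h(x,y)=(x,y+h(x))$.*

**Definition 3.4 (Reproducible maps).** A map $g$ *matches* $\varphi$ on a family $\mathcal P$ of sets if $g(P)=\varphi(P)$ for all $P\in\mathcal P$. We let $\mathrm{Rep}_d$ consist of those $\varphi\in\mathrm{PL}_d$ which, on each finite family of polyhedral sets, are matched by some element of $G_d$.

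**Proposition 3.5.** *$\mathrm{Rep}_d$ is a group containing $G_d$. A map $\varphi\in\mathrm{PL}_d$ belongs to it as soon as, on each finite family of open half-spaces, $\varphi$ is matched by some element of $\mathrm{Rep}_d$.*

PL homeomorphisms have simple models near a point and near a direction at infinity.

**Proposition 3.6.** *Let $\varphi\in\mathrm{PL}_d$. Put $\epsilon=0$ if $\varphi$ is homogeneous and $\epsilon=1$ otherwise.*

1. *Near any point $p$, we have $\varphi(z)=\varphi(p)+\varphi_p(z-p)$ with a homogeneous $\varphi_p\in\mathrm{PL}_d$.*
2. *There are $R>0$ and $\varphi_\infty\in\mathrm{PL}_d$ such that $\varphi_\infty=\varphi$ on $\{y\ge R(\epsilon+\|x\|)\}$ and $\varphi_\infty$ maps vertical lines to mutually parallel lines. If $\varphi$ is homogeneous, so is $\varphi_\infty$.*

Our first lemma moves finitely many graphs at once. The graphs may cross, and only the fixed slope $\alpha$ is available.

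**Lemma 3.7.** *Let $a_1,\dots,a_k,b_1,\dots,b_k$ be PL functions on $\mathbb R^{d-1}$, and let $K>1$. Suppose that for all $i,j,x$ there is $\theta\in[K^{-1},K]$ with*
$$b_i(x)-b_j(x)=\theta\,\big(a_i(x)-a_j(x)\big).$$
*Then some vertical $g\in G_d$ maps the graph of $a_i$ onto the graph of $b_i$ for every $i$.*

**Proof.** At each $x$ the same permutation sorts both lists, and the sorted values are again PL functions. We may therefore assume $a_1\le\dots\le a_k$ and $b_1\le\dots\le b_k$. Increase $K$ to an integer power of $\gamma$. For $i<k$ put
$$c_i=a_i+\frac{(b_{i+1}-b_i)-K^{-1}(a_{i+1}-a_i)}{K-K^{-1}}.$$
Then $a_i\le c_i\le a_{i+1}$ and
$$K(c_i-a_i)+K^{-1}(a_{i+1}-c_i)=b_{i+1}-b_i.\tag{2}$$

Suppose $g=(x,u)\in G_d$ is vertical and $p$ is a PL function, and put $q(x)=u(x,p(x))$. For $s\in\mathbb Z$, the map $S_qB^sS_{-q}\,g$ is again a vertical element of $G_d$. It equals $g$ on and below the graph of $p$, and has $\gamma^s$ times the vertical slope of $g$ above it.

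Start from the identity and apply this operation at $a_1,c_1,a_2,c_2,\dots,c_{k-1}$ with factors $K,K^{-2},K^2,K^{-2},\dots,K^{-2}$. The result fixes the graph of $a_1$. It has slope $K$ between $a_i$ and $c_i$, and slope $K^{-1}$ between $c_i$ and $a_{i+1}$. By (2), following it with $S_{b_1-a_1}$ gives the required map. ∎

The induction on dimension enters through the next lemma.

**Lemma 3.8.** *Assume $\mathrm{Rep}_{d-1}=\mathrm{PL}_{d-1}$. If $\varphi\in\mathrm{PL}_d$ maps all lines of some direction to mutually parallel lines, then $\varphi\in\mathrm{Rep}_d$.*

**Proof.** After composing with linear bijections on both sides, $\varphi(x,y)=(\bar\varphi(x),u(x,y))$. Vertical lines are mapped onto vertical lines, so $\bar\varphi\in\mathrm{PL}_{d-1}$. The continuous function $u(x,1)-u(x,0)$ never vanishes, so after a reflection $u$ is increasing in $y$.

Let $\mathcal P$ be a finite family of open half-spaces. Each either has the form $Q\times\mathbb R$, or is bounded by the graph of one of finitely many affine functions $a_i$. Choose $\bar g\in G_{d-1}$ matching $\bar\varphi$ on all the sets $Q$ and $\{a_i>a_j\}$. Extending its affine layers by the identity on $y$ gives $\tilde g(x,y)=(\bar g(x),\sigma^N(y))$ in $G_d$, where $\sigma^N$ is an iterate of $\sigma$. Replacing $\varphi$ by $\tilde g^{-1}\varphi$, we may assume that $\bar\varphi$ preserves each $Q$ and the sign of each $a_i-a_j$.

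The map $\varphi$ sends the graph of $a_i$ onto the graph of the PL function $b_i$ defined by $b_i(\bar\varphi(x))=u(x,a_i(x))$. Let $\Lambda>1$ be a Lipschitz constant for $\varphi^{\pm1}$, and hence for $\bar\varphi^{\pm1}$. For $\delta=a_i-a_j$ we have
$$(b_i-b_j)(\bar\varphi(x))=\theta\,\delta(x),\qquad \delta(x)=\theta'\,\delta(\bar\varphi(x))$$
with some $\theta,\theta'\in[\Lambda^{-1},\Lambda]$. The first equation holds because the vertical slopes of $u$ lie in this interval. The second is trivial if $\delta$ is constant. Otherwise $|\delta|$ is a multiple of the distance to the hyperplane $\{\delta=0\}$, and $\bar\varphi$ preserves this hyperplane and its two sides.

Lemma 3.7 with $K=\Lambda^2$ gives a vertical $g\in G_d$ mapping each graph of $a_i$ onto that of $b_i$. It matches $\varphi$ on both sides of these graphs and on each $Q\times\mathbb R$. ∎

The following lemma is the key step. It shows that conjugates by $\varphi$ are reproducible before this is known for $\varphi$ itself.

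**Lemma 3.9.** *Assume $\mathrm{Rep}_{d-1}=\mathrm{PL}_{d-1}$. Let $\varphi\in\mathrm{PL}_d$ and let $\tau$ be vertical. Then $\varphi\tau\varphi^{-1}\in\mathrm{Rep}_d$ in each of the following cases:*

*(a) $\varphi$ is homogeneous and $\tau(0)=0$;*

*(b) every homogeneous element of $\mathrm{PL}_d$ belongs to $\mathrm{Rep}_d$.*

**Proof.** Write $\tau(z)=z+\eta(z)e_d$. We first find PL functions $\chi_1,\dots,\chi_k\ge0$ and maps $r_1,\dots,r_k\in\mathrm{Rep}_d$ such that
$$\varphi=r_i\ \text{ on }U_i=\{\chi_i>0\},\qquad |\eta|\le\chi_1+\dots+\chi_k.\tag{3}$$

For a unit vector $v$, choose linear coordinates $(x,y)$ in which $v=e_d$. By Proposition 3.6 and Lemma 3.8, there is $R_v$ such that $\varphi$ agrees with an element of $\mathrm{Rep}_d$ on the set where
$$\chi_v=\big(y-R_v(\epsilon+\|x\|)\big)_+$$
is positive. The homogeneous function $(y-R_v\|x\|)_+$ is positive at $v$ and exceeds $\chi_v$ by at most $\epsilon R_v$. By compactness of the unit sphere, finitely many $\chi_v$ have sum at least $c\|z\|-\epsilon C$, with $c,C>0$.

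In case (a) we have $\epsilon=0$ and $|\eta(z)|\le\operatorname{Lip}(\eta)\|z\|$, so scaling the $\chi_v$ gives (3).

In case (b), Proposition 3.6 shows that $\varphi$ agrees with an element of $\mathrm{Rep}_d$ on a ball of some radius $\delta_p$ around each point $p$. Cover $\{\|z\|\le(C+1)/c\}$ by finitely many of these open balls, and add the functions $(\delta_p-\|z-p\|)_+$ to our list. The sum is now positive everywhere and at least $c\|z\|-C$. It is therefore at least a positive multiple of $1+\|z\|$, and scaling again gives (3).

Now put $\eta_i=\operatorname{clip}(\eta,\chi_1+\dots+\chi_i)$, so that $\eta_0=0$ and $\eta_k=\eta$. For integers $0\le s<N$ and $0\le i\le k$ define
$$\tau_{s,i}(z)=z+\frac{s\,\eta(z)+\eta_i(z)}{N}\,e_d.$$
If $\mu>0$ is the least vertical slope of $\tau$, the vertical slopes of $\tau_{s,i}$ are at least $\min\{1,\mu\}-\operatorname{Lip}(\eta_i)/N$. For large $N$, all $\tau_{s,i}$ are thus vertical homeomorphisms, and they lie in $\mathrm{Rep}_d$ by Lemma 3.8.

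We have $\tau_{0,0}=\mathrm{id}$, $\tau_{s,k}=\tau_{s+1,0}$ and $\tau_{N-1,k}=\tau$. Hence $\tau$ is a product of the maps $\omega=\tau_{s,i-1}^{-1}\tau_{s,i}\in\mathrm{Rep}_d$. Such a map is the identity outside $U_i$, and so maps $U_i$ onto itself. Consequently
$$\varphi\,\omega\,\varphi^{-1}=r_i\,\omega\,r_i^{-1},$$
because the two sides agree on $\varphi(U_i)=r_i(U_i)$ and are the identity elsewhere. The right side lies in $\mathrm{Rep}_d$. Multiplying over all factors proves the lemma. ∎

### 3.2 Main results

We can now prove the geometric statement behind the characterization.

**Theorem 3.10.** *For every $d$, every $\varphi\in\mathrm{PL}_d$ and all polyhedral sets $P_1,\dots,P_k\subseteq\mathbb R^d$, there is a square network $g\in G_d$ with $g(P_i)=\varphi(P_i)$ for all $i$.*

**Proof.** We show $\mathrm{Rep}_d=\mathrm{PL}_d$ by induction. The case $d=0$ is trivial, and $d=1$ then follows from Lemma 3.8. Let $d\ge2$ and $\varphi\in\mathrm{PL}_d$. Let $\mathcal P$ consist of the open sides of distinct hyperplanes $H_1,\dots,H_k$. By Proposition 3.5 it suffices to match $\varphi$ on $\mathcal P$ by an element of $\mathrm{Rep}_d$.

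*Reductions.* After a linear change of coordinates,
$$H_i=\{y=\langle w_i,x\rangle+t_i\},\qquad\text{with the nonzero }t_i\text{ pairwise distinct}.$$
Indeed, the vertical direction $v$ need only be parallel to no $H_i$ and satisfy $\langle p-q,v\rangle\ne0$ whenever $\{\langle p,z\rangle=1\}$ and $\{\langle q,z\rangle=1\}$ are two of the hyperplanes.

The map $\varphi_\infty$ of Proposition 3.6 lies in $\mathrm{Rep}_d$ by Lemma 3.8. We may thus replace $\varphi$ by $\varphi_\infty^{-1}\varphi$, which is homogeneous if $\varphi$ is, and assume
$$\varphi=\mathrm{id}\quad\text{on }\{y\ge R(\epsilon+\|x\|)\}.\tag{4}$$

Finally, let $\tau$ be a vertical map to which Lemma 3.9 applies. If $r\in\mathrm{Rep}_d$ matches $\varphi$ on $\tau(\mathcal P)$, then
$$\varphi(P)=(\varphi\tau\varphi^{-1})^{-1}\,r\,\tau(P)\qquad(P\in\mathcal P),$$
and all three factors lie in $\mathrm{Rep}_d$. It therefore suffices to match $\varphi$ on $\tau(\mathcal P)$ for one such $\tau$.

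*The homogeneous case.* Here $\epsilon=0$, and $\varphi$ is the identity outside the open cone $U=\{y<R\|x\|\}$. We will arrange that, inside $U$, all the surfaces $\tau(H_i)$ are level sets of one homogeneous function.

For each $i$ with $t_i<0$, take a closed ball of radius $\delta$ around $p_i=(0,t_i)$. Choose $\delta$ so small that these balls are disjoint, avoid the origin, and each meet only their own hyperplane. Define
$$\tau_0(z)=z-\sum_{i:\,t_i<0}\operatorname{clip}\Big(\langle w_i,x\rangle,\ \tfrac12(\delta-\|z-p_i\|)_+\Big)\,e_d.$$
Its vertical slopes lie in $[\frac12,\frac32]$, so it is a vertical homeomorphism, and it fixes the origin. It maps $H_i$ onto the graph of a function $b_i$. For suitable $W,\delta'>0$,
$$|b_i(x)-t_i|\le W\|x\|\ \text{ for all }i,x,\qquad b_i(x)=t_i\ \text{ if }t_i<0\text{ and }\|x\|\le\delta'.$$
Put
$$M=W+\max_i|t_i|/\delta',\qquad h(x)=(R+M)\|x\|,\qquad \tau=S_h\tau_0,\qquad \psi(z)=y-h(x).$$
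Then $\tau(0)=0$, so Lemma 3.9(a) applies. The position of $z$ relative to $\tau(H_i)$ is given by the sign of $\psi(z)-b_i(x)$. We claim that
$$\operatorname{sign}\big(\psi(z)-b_i(x)\big)=\operatorname{sign}\big(\psi(z)-t_i\big)\qquad(z\in U).\tag{5}$$
This is immediate if $t_i<0$ and $\|x\|\le\delta'$. In all other cases both signs are negative, since
$$\psi(z)<-M\|x\|\le t_i-W\|x\|\le\min\{t_i,b_i(x)\}.$$

Next we correct $\varphi$ so that it preserves $\psi$. Choose a complete simplicial fan such that $\psi$ and $\psi\varphi^{-1}$ are linear on each cone and $U$ is a union of relatively open cones. It is obtained by triangulating a sufficiently fine arrangement of hyperplanes through the origin. Let $v_1,\dots,v_N$ generate its rays, and put
$$\mu_l=\begin{cases}\psi(\varphi^{-1}(v_l))/\psi(v_l)&v_l\in U,\\ 1&v_l\notin U.\end{cases}$$
These numbers are positive, because $\varphi(U)=U$ and $\psi<0$ on $U$.

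Let $\rho_l$ be the map which is linear on each cone, sends $v_l$ to $\mu_lv_l$, and fixes the other generators. It is a PL homeomorphism that preserves each cone and moves points parallel to $v_l$. By Lemma 3.8, $\rho=\rho_1\cdots\rho_N$ lies in $\mathrm{Rep}_d$.

The functions $\psi\rho$ and $\psi\varphi^{-1}$ are linear on each cone and agree on the generators. Hence they are equal, and $\psi\rho\varphi=\psi$. Moreover, a point outside $U$ lies in a relatively open cone disjoint from $U$. As $U$ is open, the generators of this cone also lie outside $U$, so $\rho$ fixes the point.

Thus $\rho\varphi$ is the identity outside $U$, maps $U$ onto itself, and preserves $\psi$. By (5) it preserves every set in $\tau(\mathcal P)$. So $\rho^{-1}$ matches $\varphi$ on $\tau(\mathcal P)$. Every homogeneous element of $\mathrm{PL}_d$ therefore lies in $\mathrm{Rep}_d$.

*The general case.* Lemma 3.9(b) now applies to every vertical map. Take $\tau=S_h$ with $h(x)=M(1+\|x\|)$, where $M$ is so large that every $\tau(H_i)$ lies in $\{y\ge R(1+\|x\|)\}$. By (4), $\varphi$ fixes every point on or above $\tau(H_i)$. Being a bijection, it also preserves the set below. The identity thus matches $\varphi$ on $\tau(\mathcal P)$, which completes the induction. ∎

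The characterization of pyramidal networks follows.

**Theorem 3.11.** *Let $\alpha\in(0,1)$, $1\le n\le d$ and $m\ge2$. For $C_1,\dots,C_m\subseteq\mathbb R^d$, the following are equivalent.*

*(a) They are the decision regions of a pyramidal network whose last hidden layer has width $n$.*

*(b) There are $\varphi\in\mathrm{PL}_d$ and a linear classifier $A:\mathbb R^d\to\mathbb R^m$ of rank at most $n$ such that $\varphi(C_j)=V_j(A)$ for all $j$.*

*In (a), the hidden widths can be taken to be $d,\dots,d,n$.*

**Proof.** Assume (a). We show that $f_k=\pi_{n_k}\varphi_k$ with $\varphi_k\in\mathrm{PL}_d$ for $k<L$, starting from $\varphi_0=\mathrm{id}$. The affine map $h_k\pi_{n_{k-1}}$ is onto, so it equals $\pi_{n_k}E_k$ for an affine bijection $E_k$ of $\mathbb R^d$. We can then take $\varphi_k=\hat\sigma E_k\varphi_{k-1}$. This gives (b) with $\varphi=\varphi_{L-1}$ and $A=h_L\pi_n$.

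Assume (b). The sets $C_j$ are polyhedral, so Theorem 3.10 gives $g\in G_d$ with $g(C_j)=V_j(A)$ for all $j$. Hence $Ag$ has the decision regions $C_j$. Write $A=A'\pi_nE$ with $A'$ affine and $E$ an affine bijection. Then
$$Ag=A'\circ\hat\sigma\circ\pi_n\circ(\hat\sigma^{-1}Eg).$$
Since $\hat\sigma^{-1}Eg\in G_d$, this is a pyramidal network with hidden widths $d,\dots,d,n$. ∎

Condition (b) does not involve $\alpha$, so all slopes give the same classifiers, and training the slopes adds none. The theorem also applies to any invertible PL feature map followed by a linear output layer. Examples are additive coupling networks (Dinh et al., 2014) and invertible residual networks (Behrmann et al., 2019) with ReLU blocks. However wide their internal blocks are, some pyramidal network has exactly the same decision regions.

## 4. Illustration and Discussion

We now make the characterization concrete, examine its hypotheses, and return to the connecting paths that motivated Nguyen et al.

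### 4.1 Which bounded sets are decision regions?

A *PL $d$-ball* is the image of a $d$-simplex under an injective map that is affine on the simplices of a finite triangulation. We use the disc theorem in the following form: any two PL $d$-balls in the interior of a connected PL $d$-manifold are related by a PL homeomorphism of that manifold (Rourke & Sanderson, 1972, Theorem 3.34).

**Corollary 4.1.** *A nonempty bounded subset of $\mathbb R^d$ is a decision region of a pyramidal network if and only if it is the interior of a PL $d$-ball. The least possible number of classes is $d+2$.*

**Proof.** By Theorem 3.11, such a region is the image under an element of $\mathrm{PL}_d$ of the interior of a convex polytope. The polytope is a PL ball and has at least $d+1$ facets, so $m\ge d+2$.

Conversely, place the ball inside a large cube centred at the origin. The disc theorem gives a PL homeomorphism $\varphi$ of the cube taking the ball onto a simplex. Setting $\varphi(tz)=t\varphi(z)$ for $t\ge1$ and $z$ on the boundary of the cube extends it to an element of $\mathrm{PL}_d$. The open simplex $\{\ell_0>0,\dots,\ell_d>0\}$ is the first region of the linear classifier $(0,-\ell_0,\dots,-\ell_d)$. Theorem 3.11 now applies. ∎

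For example, the inside of every simple polygon is a decision region of a network of hidden width two. By Alexander (1924), a PL 2-sphere in $\mathbb R^3$ bounds a PL ball, so its inside is a decision region at hidden width three.

### 4.2 Why match sets, and why piecewise linearly?

Theorem 3.10 cannot be strengthened to $g=\varphi$. The Jacobian determinants of $g\in G_d$ on any two full-dimensional pieces have a ratio that is an integer power of $\alpha$. Thus even $(x,y)\mapsto(x,\max\{y,\sqrt\alpha\,y\})$ is not in $G_d$. One can, however, make $g$ uniformly close to $\varphi$ on a compact set while matching the given sets exactly. It suffices to add to the family a finite cover of the compact set by small boxes.

Nor can $\mathrm{PL}_d$ be replaced by all homeomorphisms, even for polyhedral regions. A homeomorphism of the plane takes the half-strip $(0,\infty)\times(0,1)$ to a half-plane. But elements of $\mathrm{PL}_2$ are bi-Lipschitz, so their images of a half-plane contain arbitrarily large discs. The half-strip is therefore not a decision region of a pyramidal network with two classes.

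### 4.3 What is gained by dropping the pyramidal shape or the full rank?

Nguyen et al. (2018, Sections 4.1 and 4.2) violate each hypothesis in turn and obtain regions bounded by two parallel lines. For two classes, we can describe everything such violations produce.

**Theorem 4.2.** *Let $d\ge2$. Sets $C_1,C_2$ are the decision regions of a two-class network with all hidden widths at most $d$ if and only if*
$$\varphi(C_1)=D_1\times\mathbb R,\qquad \varphi(C_2)=D_2\times\mathbb R$$
*for some $\varphi\in\mathrm{PL}_d$ and disjoint open polyhedral sets $D_1,D_2\subseteq\mathbb R^{d-1}$.*

*Every such pair is realized with all hidden widths $d$ and at most one singular hidden weight matrix. It is also realized with full-rank hidden weights, one hidden layer of width $d-1$, and all others of width $d$.*

**Proof.** Regard $(f_L)_1-(f_L)_2$ as a network with one output. Its last affine map has rank at most $1<d$. Consider its first affine map of rank less than $d$. The preceding layers form an element of $G_d$, and this affine map factors through $\pi_{d-1}E$ for an affine bijection $E$. Hence $(f_L)_1-(f_L)_2=h\,\pi_{d-1}\varphi$ for a PL function $h$ and some $\varphi\in\mathrm{PL}_d$. Take $D_1=\{h>0\}$ and $D_2=\{h<0\}$.

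Conversely, put
$$h(x)=\operatorname{dist}(x,D_1^c)-\operatorname{dist}(x,D_2^c),$$
reading the distance to the empty set as $1$. Each complement is a finite union of closed convex polyhedra, so these $\ell_1$ distances are PL. The function $h$ is positive exactly on $D_1$ and negative exactly on $D_2$.

Theorem 3.10 gives $g\in G_d$ with $g(C_j)=D_j\times\mathbb R$. Let $\iota(x)=(x,0)$. Use the last coordinate of $S_h\,\iota\,\pi_{d-1}\,g$ as the first output, and zero as the second. By Proposition 3.3 this is a network of hidden width $d$, whose only singular factor is $\iota\,\pi_{d-1}$. Rewriting that factor as $\iota\,\hat\sigma\,\pi_{d-1}\hat\sigma^{-1}$ gives the full-rank version. ∎

For two-class leaky ReLU networks, this contains the unboundedness theorem of Beise et al. (2021) and is strictly stronger. In the plane, for instance, the components of $D_1$ and $D_2$ are intervals, so a component of $C_1$ borders at most two components of $C_2$. Three unbounded sectors with disjoint closures, on a connected background of the other class, therefore cannot occur, although all components are unbounded.

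### 4.4 Relation to adversarial paths

The adversarial experiments of Nguyen et al. join two inputs by two line segments, and Fawzi et al. (2017) also test connectivity with polygonal paths. The next theorem gives the number of segments that the architecture alone guarantees. The lower bound adapts the sawtooth constructions of Montúfar et al. (2014) and Serra et al. (2018) to invertible leaky ReLU layers.

**Theorem 4.3.** *In a pyramidal network with $H$ hidden layers, any two points of a decision region are joined inside it by a path of at most $\prod_{k=1}^H(n_k+1)$ segments. For all $d\ge2$ and $H\ge1$, some pyramidal network with $H$ hidden layers of width $d$ and $d+2$ classes has two points in one region that require $(d+1)^H$ segments.*

**Proof.** In the last hidden layer, join the two feature vectors by a segment. It stays in the convex region of their class. Pulling a path back through $\hat\sigma$ in layer $k$ splits each segment into at most $n_k+1$ segments. A polygonal path lifts through the surjective affine map $h_k$, with prescribed endpoints, by lifting its vertices. This proves the upper bound.

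For the lower bound, we first find $0=t_0<\dots<t_{d+1}=1$ and signs $\varepsilon_i$ such that a function
$$\zeta(t)=c_0+\sum_{i=1}^dc_i\,\sigma\big(\varepsilon_i(t-t_i)\big)$$
maps each $[t_i,t_{i+1}]$ affinely onto $[0,1]$. Write $\sigma(t)=\frac{1-\alpha}2(|t|+\kappa t)$ with $\kappa=\frac{1+\alpha}{1-\alpha}>1$. The slope jumps determine $c_1,\dots,c_d$, and successive slopes $s_0,\dots,s_d$ are attained exactly when
$$s_0+s_d=\kappa\sum_{i=1}^d\varepsilon_i(s_i-s_{i-1}).$$
Put $s_i=(-1)^i\lambda_i$ and choose the signs so that this becomes
$$\kappa(\lambda_0+\lambda_1)-\kappa\sum_{i=2}^d(\lambda_{i-1}+\lambda_i)-\lambda_0-(-1)^d\lambda_d=0.$$
The coefficient of $\lambda_0$ is positive and that of $\lambda_d$ is negative, so there is a solution with all $\lambda_i>0$. Scale it so that $\sum_i1/\lambda_i=1$, put $t_{i+1}-t_i=1/\lambda_i$, and choose $c_0$ so that $\zeta(0)=0$.

Take $H$ layers of width $d$ in which unit $i$ of layer $k$ has pre-activation $\varepsilon_i(\zeta^{k-1}(z_1)-t_i)$, where $\zeta^{k-1}$ is an iterate. Along the segment $I=[0,e_1]$ these pre-activations have
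$$\sum_{k=1}^Hd(d+1)^{k-1}=(d+1)^H-1$$
zeros in total, all interior. Since $\zeta$ maps $\{t_0,\dots,t_{d+1}\}$ into $\{0,1\}$, only one pre-activation vanishes at each zero. All pre-activations of its layer are affine nearby, with nonzero slope along $I$.

Choose disjoint closed intervals around these zeros on which no other pre-activation vanishes. Perturb the weight matrices slightly to make them invertible, obtaining $g\in G_d$. On each interval the other units keep their signs, the slopes just described stay nonzero, and the distinguished unit still changes sign. At that change, one coordinate of the velocity in its layer is multiplied by $\alpha^{\pm1}$, while the other $d-1\ge1$ coordinates are nonzero and unchanged. This creates a corner, which the later layers preserve because they are locally affine bijections. So the simple arc $g(I)$ has at least $(d+1)^H-1$ corners.

Let $V_\delta$ be an open simplex containing $I$ and lying within distance $\delta$ of it. By (1), $g^{-1}$ also has $H$ activation layers. Hence $g(V_\delta)$ is a decision region of a pyramidal network with $H$ hidden layers and $d+2$ classes.

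Suppose that for all $\delta>0$ the ends of $g(I)$ could be joined in $g(V_\delta)$ by fewer than $(d+1)^H$ segments. Passing to convergent subsequences of the vertices as $\delta\to0$ gives such a path inside $g(I)$. This path covers the arc, and none of its segments has a corner of the arc in its interior. That contradicts the number of corners. ∎

## 5. Conclusion

We have characterized the classifiers of pyramidal leaky ReLU networks in every dimension: they are exactly the PL deformations of linear classifiers. For this activation and unrestricted depth, this is the strongest possible form of the connectivity theorem. With two classes, dropping the pyramidal shape or the rank condition yields exactly the PL deformations of cylinders. Our proof gives no useful bound on the depth needed for a prescribed classifier. It also relies on the activation being piecewise linear and invertible, so it does not characterize ReLU or smooth networks.

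## Appendix

**Proof of Proposition 3.3.** Let $D=\operatorname{diag}(-1,\dots,-1,1)$. By (1),
$$\hat\sigma D\hat\sigma(x,y)=(-\alpha x,\max\{y,\alpha^2y\}).$$
Rescaling gives $B\in G_d$, and permuting coordinates gives the bend $B_j$ in any coordinate $j$.

For $i\ne j$, let $E$ add $cz_j$ to $z_i$. Then $E^{-1}B_j^{-1}EB_j$ adds $c(\gamma-1)(z_j)_+$ to $z_i$ and fixes the other coordinates. So $G_d$ can add any multiple of $(z_j)_+$ to $z_i$.

Let $\mathcal H=\{h\mid S_h\in G_d\}$. It is a vector space, by composing shears and conjugating them with scalings of $y$. It contains the affine functions, which settles $d=1$. For $d\ge2$ it contains $(x_1)_+$. By conjugation, it is invariant under invertible affine substitutions and under the substitutions $x_i\mapsto x_i+(x_{i+1})_+$. Hence for $k\le d-1$ it contains
$$\big(x_1+(x_2+\dots+(x_k)_+\cdots)_+\big)_+=\max\{0,\,x_1,\,x_1+x_2,\,\dots,\,x_1+\dots+x_k\}.$$
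Changing variables and adding an affine function, it contains every maximum of affine functions with affinely independent gradients.

The remaining reduction is that of Wang & Sun (2005); see also Koutschan et al. (2023). Suppose affine functions $\ell_i$, $i\in I$, have affinely dependent gradients. Then there are $c_i$, not all zero, such that $\sum c_i=0$ and $\sum c_i\ell_i$ is a nonnegative constant. Let $I_+$ and $I_-$ index the positive and negative coefficients. Both are nonempty, and $\min_{I_-}\ell_i\le\max_{I_+}\ell_i$ everywhere. It follows that
$$\sum_{J\subseteq I_-}(-1)^{|J|}\max_{i\in I\setminus J}\ell_i=0.$$
Indeed, at a given point choose $i_0\in I_-$ with $\ell_{i_0}\le\max_{I_+}\ell_i$. For $i_0\notin J$, the terms of $J$ and $J\cup\{i_0\}$ cancel. By induction on $|I|$, every maximum of affine functions lies in $\mathcal H$.

Finally, a PL function becomes convex after adding a large multiple of $\sum|\ell|$, where $\ell$ runs over equations of the hyperplanes in its arrangement. It is thus a difference of two maxima of affine functions, and lies in $\mathcal H$. ∎

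**Proof of Proposition 3.5.** Clearly $G_d\subseteq\mathrm{Rep}_d$. If $g_2$ matches $\varphi_2$ on $\mathcal P$ and $g_1$ matches $\varphi_1$ on $\varphi_2(\mathcal P)$, then $g_1g_2$ matches $\varphi_1\varphi_2$ on $\mathcal P$. If $g$ matches $\varphi$ on $\varphi^{-1}(\mathcal P)$, then $g^{-1}$ matches $\varphi^{-1}$ on $\mathcal P$. All these families are polyhedral, so $\mathrm{Rep}_d$ is a group. The last assertion holds because matching on a fixed family is transitive and bijections commute with Boolean operations. ∎

**Proof of Proposition 3.6.** Fix an arrangement for $\varphi$. Near $p$ only its hyperplanes through $p$ matter. For small $z$, the map $\varphi(p+z)-\varphi(p)$ is therefore linear on each cone of an arrangement through the origin. Its homogeneous extension $\varphi_p$ is PL, and is injective by scaling. This proves part 1. It also shows that a homogeneous $\varphi$ has an arrangement through the origin, which we use in that case.

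For part 2, choose $R$ so that every non-vertical hyperplane of the arrangement lies on or below the graph of $q(x)=R(\epsilon+\|x\|)$. The upward ray from $(x,q(x))$ then lies in one closed cell, so
$$\varphi(x,y)=\varphi(x,q(x))+(y-q(x))\,w(x)\qquad(y\ge q(x)).$$
Since $\varphi$ is Lipschitz, letting $y\to\infty$ shows that $w(x)$ is a constant vector $w$. Define $\varphi_\infty$ by the same formula for all $y$. It is PL, is homogeneous if $\varphi$ is, and satisfies $\varphi_\infty(z+te_d)=\varphi_\infty(z)+tw$.

If two points had the same image under $\varphi_\infty$, translating both far upwards would give two points with the same image under $\varphi$. Thus $\varphi_\infty$ is injective and belongs to $\mathrm{PL}_d$. It maps vertical lines to lines parallel to $w$. ∎
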